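# The Sparsity of Rate-Optimal Dictionaries for Data and Functions on $C^s$ Manifolds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Data on a compact $d$-dimensional manifold of class $C^s$ in $\mathbb R^D$, $1<s<\infty$, are to be approximated by combinations of $k$ atoms from a dictionary of size $N$. We determine how large $k$ must be, in the worst case over manifolds and ambient dimensions, with no restriction on atoms or coefficients. The best possible error rate, $N^{-s/d}$, is attainable if and only if $k\ge\binom{d+\ell}{\ell}$, where $\ell=\lceil s\rceil-1$. For every smaller $k$, the optimal exponent falls short of $s/d$ by a fraction between $e^{-Ck}$ and $e^{-ck}$, where $c,C>0$ depend only on $s$. Thus the sparsity needed for any fixed fraction of the exponent is bounded independently of $d$. The construction extends to measures whose regularity varies with location and scale. On closed manifolds with density bounded below, it can be learned from noiseless samples. The same exponent bounds hold for approximating $C^s$ functions on a cube by $N$ fixed features, at most $k$ of which are active at any point.**

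## I. Introduction

Let $\rho$ be a probability measure carried by a $d$-dimensional set $\mathcal M\subset\mathbb R^D$, with $D$ much larger than $d$. A sparse representation has three parameters: the number $N$ of stored elements, the number $k$ used at each point, and the error. We ask how they constrain one another in two problems: (I) **sparse coding** of points drawn from $\rho$; (II) **regression with sparse features**, where a function is expanded in $N$ features with at most $k$ active at each point.

Liao, Maggioni and Vigogna [1] approach geometric approximation and regression through Geometric Multi-Resolution Analysis (GMRA) [2]–[5]. A point is coded by the center and the $d$ principal directions of its cell. Thus $k=d+1$, and on a curved smooth manifold the error is of order $N^{-2/d}$. On a $C^s$ manifold, local polynomials of degree $\ell=\lceil s\rceil-1$ give error $N^{-s/d}$, at the price of $k=\binom{d+\ell}{\ell}$.

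These results describe particular constructions, and leave open whether the geometry forces such values of $k$. An arbitrary dictionary offers about $N^k$ supports. Its atoms need not lie near $\mathcal M$, may be shared between distant regions, and may cancel one another.

We answer this question for every finite $s>1$ and every $d$. In the worst case, the full exponent $s/d$ requires exactly $\binom{d+\ell}{\ell}$ atoms per point. A fraction $1-\delta$ of that exponent, $0<\delta\le1/2$, requires

$$k\asymp\min\left\{\binom{d+\ell}{\ell},\ \log\frac1\delta\right\},$$

with constants depending on $s$ alone. For $s>2$, the sparsity $d+1$ is therefore too small for the optimal rate, yet for large $d$ it is far more than a nearly optimal rate needs.

The upper bound merges the scales of a multiscale approximation into a few layers, and replaces the coefficients in each layer by table addresses. The lower bound shows that, on a random manifold, any dictionary must spend its atoms in a similar hierarchy. We do not determine the exact exponent below the threshold. Only the bounds on sparsity and exponent loss are independent of $d$: the constants multiplying the rates are not.

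## II. Sparse Multiscale Dictionaries

The smallest root mean squared error at size $N$ and sparsity $k$ is

$$\mathcal E_{N,k}(\rho):=\inf_{\Phi\subset\mathbb R^D,\ |\Phi|\le N}\Big(\int\min_{S\subset\Phi,\ |S|\le k}\operatorname{dist}^2(x,\operatorname{span}S)\,d\rho(x)\Big)^{1/2}.$$

A map is of class $C^s$ if its derivatives of order $\ell=\lceil s\rceil-1$ are Hölder with exponent $s-\ell\in(0,1]$. Vector norms are Euclidean unless indicated. We put $k_r:=\binom{d+r}{r}$.

The **optimal order** $\alpha(s,d,k)$ is the supremum of those $\alpha$ for which $\mathcal E_{N,k}(\rho)=O(N^{-\alpha/d})$ for every $D$ and every $\rho$ on a compact $d$-dimensional $C^s$ manifold in $\mathbb R^D$. Constants in $\lesssim$ may depend on $d,s,k$ and on the regularity bound $\Lambda$ used below. They never depend on $N$, $n$ or $D$.

Quantization gives order 1 with $k=1$. GMRA and $K$-flats [6] give order 2 on $C^2$ manifolds with $k=d+1$, and [3] works out the tradeoff between size, sparsity and accuracy for GMRA. The same tradeoff now appears in the scaling of sparse autoencoders on manifolds [7], [8]; in [8] it is noted that $d+d(d+1)/2$ atoms can span the first- and second-order directions. We know of no published lower bound for arbitrary dictionaries that identifies the sparsity required for a given order.

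### A. Multiscale layers

A random vector is a **layer** of size $K$ and amplitude $A$ if it can be written as $\xi P_I(u)$. Here $P_1,\dots,P_K:\mathbb R^{3d}\to\mathbb R^D$ are fixed polynomials bounded by 1 on the unit cube. The index $I$, the point $u\in[0,1)^{3d}$ and the scalar $\xi$ are random, with $\mathbb E\xi^2\le A^2$.

For $s>0$, we say that $\rho$ is in the **model class $\mathcal L_s$** if there are a constant $\Lambda$ and random vectors $X\sim\rho$, $F_0=0,F_1,F_2,\dots$ such that:

(i) $\|X-F_K\|_{L^2}\le\Lambda(1+K)^{-s/d}$ for all $K\ge0$;

(ii) for $0\le K'<K$, the difference $F_K-F_{K'}$ is a layer of size at most $\Lambda K$, amplitude $\Lambda(1+K')^{-s/d}$, and degree at most $\Lambda$.

*Example 1:* Every measure on a finite union of $C^s$ images of $[0,1]^d$, and hence on a compact $C^s$ manifold, is in $\mathcal L_s$. Take for $F_K$ the Taylor polynomials of degree $\ell$ on dyadic parameter cubes of side $\asymp K^{-1/d}$. Then $u$ is the rescaled position in the cube, padded with zeros. The scalar $\xi$ is constant, and all errors are bounded uniformly.

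*Example 2:* Let $\rho$ have bounded support. Suppose that one tree admits, for every $K$, an adaptive GMRA partition with at most $K$ cells and $L^2$ error $\lesssim K^{-s/d}$. Then $\rho\in\mathcal L_s$, with no manifold assumption. Indeed, two such partitions have a common refinement with at most $K+K'$ cells. On each cell, the difference of the projections lies in a linear space of dimension at most $2d+1\le3d$. Take $\xi$ proportional to its norm, and let $u$ encode its direction affinely.

*Example 3:* Let $X=\gamma(t)$ with $t$ uniform on $[0,1]^d$. Suppose that piecewise polynomials of fixed degree, on partitions into at most $K$ dyadic cubes of arbitrary sizes, approximate $\gamma$ with $L^2$ error $\lesssim K^{-s/d}$. Then the law of $X$ is in $\mathcal L_s$, because the supremum of a polynomial on a cube is comparable to its root mean square. By [9], this includes $\gamma\in W^{s,p}$ with $p\ge1$ and $1/p<1/2+s/d$.

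Let $\mu$ be the least positive integer with $2^\mu-1\ge6s\mu$, and set $q:=2^\mu-1$. This number depends only on $s$, and $q=O(s\log 2s)$ for $s\ge1$.

---

**Algorithm 1** Sparsified multiscale dictionary

**Input:** approximations $F_K$, size parameter $N$, number of layers $m$
**Output:** a dictionary $\Phi$ and an $mq$-sparse code

1. Set $K_j=\lceil N^{1-2^{j-m}}\rceil$ for $0\le j<m$, and $K_m=0$.
2. Write each $F_{K_j}-F_{K_{j+1}}$ as a layer $\xi P_I(u)$.
3. For each polynomial of layer $j$, build the $q$ tables of Lemma 1 at accuracy $\theta_j=N^{-2^{j+1-m}s/d}$.
4. Let $\Phi$ consist of all table entries.
5. In each layer, select the $q$ entries addressed by $(I,u)$, with coefficient $\xi$.

---

**Theorem 1:** If $\rho\in\mathcal L_s$, then for every fixed $m\ge1$,

$$\mathcal E_{N,mq}(\rho)\lesssim N^{-(1-2^{-m})s/d}.$$

Every additional $q$ atoms per point halve the loss in the exponent. In Example 1 the coefficients can be absorbed into the atoms, so the code is an additive quantizer in the sense of [10]. The closest earlier constructions are the multipartite tables of computer arithmetic [11], which approximate a univariate function by a sum of table entries.

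### B. Limits for arbitrary dictionaries

For an integer $1\le r\le\ell$, let

$$\delta_{r,k}:=\Big(1-\frac rs\Big)^k\prod_{i=1}^k\Big(1-\frac i{k_r}\Big).$$

This is positive for $k<k_r$ and zero otherwise.

**Theorem 2:** Let $s>1$, $d,k\ge1$ and $1\le r\le\ell$. There are $D_0$ and $C$, depending only on $d,s,k$, with the following property. For every $D\ge D_0$ there is an embedding $\gamma$ of the torus $\mathbb T^d$ in $\mathbb R^D$, with $C^s$ norm and bi-Lipschitz constant at most $C$, such that the image $\rho$ of the uniform measure satisfies

$$\mathcal E_{N,k}(\rho)\ge N^{-(1-\delta_{r,k})s/d-C/D}\,(C\log N)^{-C}\qquad\text{for all }N\ge2 .$$

A single manifold in a fixed finite dimension serves for all $N$. No bound on atoms or coefficients, and no incoherence, is assumed. Combining the two theorems gives our main result.

**Theorem 3:** Let $s>1$, $d,k\ge1$, and $\alpha=\alpha(s,d,k)$.

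(a) Always $\alpha\le s$, with equality if and only if $k\ge k_\ell$. In that case the order $s$ is attained.

(b) If $k<k_\ell$, then

$$\Big(\frac{s-\ell}{es}\Big)^k\le1-\frac\alpha s\le\min\Big\{1-\frac1s,\ 2^{-\lfloor k/q\rfloor}\Big\}.$$

(c) For $0<\delta\le1/2$, the least $k$ with $\alpha\ge(1-\delta)s$ is comparable to $\min\{k_\ell,\log(1/\delta)\}$, with constants depending only on $s$. The least $k$ that works for all $d$ at once lies between $(s-1)\log(1/\delta)$ and $q\lceil\log_2(1/\delta)\rceil$.

For $s\ge2$, the last two bounds differ by a factor $O(\log s)$.

### C. Learning the dictionary

We say that $\rho$ satisfies **(M)** if its support $\mathcal M\subset B(0,\Lambda)$ is a closed $d$-manifold and, for every $x\in\mathcal M$:

- inside $B(x,1/\Lambda)$, $\mathcal M$ coincides with the graph, over the tangent plane at $x$, of a map with $C^s$ norm at most $\Lambda$;
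- $\rho(B(x,h))\ge h^d/\Lambda$ for $0<h\le1$.

**Theorem 4:** Let $s>1$, $d$, $\Lambda$ and $m\ge1$ be given, and let $\rho$ satisfy (M). From $n\ge2$ independent samples of $\rho$ one can compute a dictionary with $N\lesssim(n/\log n)^{1/(1-2^{-m})}$ atoms and an $mq$-sparse encoder. With probability at least $1-1/n$, its error is $\lesssim(\log n/n)^{s/d}$ at every point of $\mathcal M$.

This is the rate at which $\mathcal M$ itself can be estimated, and for integer $s$ it is minimax for that problem up to the logarithm [12].

The dictionary may have more atoms than there are samples, and below the threshold this cannot be avoided. The measures of Theorem 2 satisfy (M), by the inverse function theorem. If $k<k_\ell$ and $D$ is large enough, Theorem 2 with $r=\ell$ shows that error $O((\log n/n)^{s/d})$ requires at least $n^{1+\delta_{\ell,k}/2}$ atoms for large $n$. In particular, no $k$-sparse code whose atoms are the data points attains it.

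**Computational complexity.** The construction in Theorem 4 takes $O(D(n\log n+N))$ arithmetic operations. Encoding or decoding a point takes $O(D)$.

## III. Regression with Sparse Features

Measurable functions $\psi_1,\dots,\psi_N$ on $[0,1]^d$ have **overlap** $k$ if at most $k$ of them are nonzero at each point. Piecewise polynomials of degree $\ell$, as used for multiscale regression in [1], [5], have overlap $k_\ell$. The worst-case error of any estimator in the span of the features is at least

$$\operatorname{bias}(\psi):=\sup_{\|f\|_{C^s}\le1}\operatorname{dist}_{L^2}\big(f,\operatorname{span}\{\psi_1,\dots,\psi_N\}\big).$$

**Theorem 5:** Let $s>1$, $1\le r\le\ell$ and $N\ge2$. Every family of $N$ features with overlap $k$ satisfies

$$\operatorname{bias}(\psi)\ge N^{-(1-\delta_{r,k})s/d}(C\log N)^{-C},\qquad C=C(d,s,k).$$

For each $m\ge1$, there are $N$ indicator functions with overlap $mq$ and $\operatorname{bias}(\psi)\lesssim N^{-(1-2^{-m})s/d}$.

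For shift-invariant spaces, the Strang–Fix theory [13] ties approximation order to the reproduction of polynomials. Theorem 5 shows that the corresponding count $k_\ell$ remains necessary without shift invariance, locality or stability. It also shows that this count is not needed, in large dimension, for any fixed smaller order. With uniform design and fixed features of overlap $k<k_\ell$, the minimax regression rate $n^{-s/(2s+d)}$ requires polynomially more than the usual $n^{d/(2s+d)}$ features.

## IV. Examples

**Smoothness three.** Here $q=127$. Seven layers, or 889 atoms per point, give more than 99% of the optimal exponent in every dimension. The full exponent needs $(d+1)(d+2)/2$ atoms per point, which is 5151 when $d=100$. We have not optimized $q$.

**The sparsity of GMRA.** Let $s>2$ and $k=d+1$. Theorem 3 gives $1-\alpha/s=e^{-\Theta(d)}$, with constants depending on $s$. So for large $d$, the sparsity used in [1] already permits an order close to $s$. In fact the tangent-plane order 2 can be beaten in every dimension $d\ge2$.

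**Proposition 1:** For $2<s\le3$,

$$\alpha(s,d,d+1)\ge2+\frac{(s-2)(d-1)}{2d+(s-2)(d+1)}.$$

The bound for $s=3$ applies to all larger $s$.

## V. Proofs

### A. Upper bounds

The first lemma combines two classical devices of multiple-precision arithmetic: digit blocks of doubling length, and Toom–Cook interpolation (see [14]). Kedlaya and Umans [15] reduce polynomial evaluation to small tables in a related way.

**Lemma 1:** Let $P:\mathbb R^p\to\mathbb R^D$ be a polynomial of degree at most $\Lambda$, bounded by 1 on $[0,1]^p$, and let $0<\theta\le1$. There are $q=2^\mu-1$ tables, each with at most $C\theta^{-p\mu/q}$ vectors, such that for every $u\in[0,1)^p$, $P(u)$ is within $C\theta$ of a sum of one entry from each table. The addresses do not depend on $P$, and $C=C(p,\mu,\Lambda)$.

*Proof:* The coefficients of $P$ have norm $O(1)$. Put $B=\lceil2\theta^{-1/q}\rceil$ and expand

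$$u=\sum_{i=1}^qv_iB^{-i}+O(B^{-q}),\qquad v_i\in\{0,\dots,B-1\}^p.$$

For $0\le b<\mu$ define

$$Z_b(z)=\sum_{i=0}^{2^b-1}v_{2^b+i}\,z^i,\qquad u_b=B^{-2^b}Z_b(1/B).$$

Then $u=\sum_bu_b+O(B^{-q})$. Give each coordinate of $u_b$ the weight $w_b=2^b-1$. We have $\|u_b\|_\infty\le B^{-w_b}$ and $\deg Z_b\le w_b$.

Expand $P(u_0+\dots+u_{\mu-1})$ in monomials, and delete those of total weight at least $q$. The remaining polynomial $\widetilde P(u_0,\dots,u_{\mu-1})$ differs from $P(u)$ by $O(B^{-q})=O(\theta)$. Moreover,

$$z\mapsto\widetilde P\big((B^{-2^b}Z_b(z))_{b<\mu}\big)$$

has degree at most $q-1$. By Lagrange interpolation, its value at $1/B$ is a fixed linear combination of its values at $1,\dots,q$.

The $i$-th term of this combination is determined by $(Z_b(i))_{b<\mu}$, a list of $p\mu$ integers of size $O(B)$. Let table $i$ hold its $O(B^{p\mu})$ possible values. ∎

*Proof of Theorem 1:* The layers of Algorithm 1 sum to $F_{K_0}$, and $\|X-F_{K_0}\|_{L^2}\lesssim N^{-(1-2^{-m})s/d}$. Layer $j$ has amplitude $\lesssim N^{-(1-2^{j+1-m})s/d}$. Replacing its polynomials by tables of accuracy $\theta_j$ therefore adds an $L^2$ error $\lesssim N^{-s/d}$. The number of atoms in this layer is

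$$\lesssim K_j\theta_j^{-3d\mu/q}\lesssim N^{1-2^{j-m}+2^{j-m}\cdot6s\mu/q}\le N.$$

There are $O(N)$ atoms in all, and rescaling $N$ by a constant finishes the proof. In Example 1, all these error bounds hold pointwise. ∎

*Proof of Proposition 1:* It suffices to treat one $C^s$ map $\gamma$ on $[0,1]^d$. For small $H$, put $\theta=H^{s-2}$ and $h=H\theta^{(d+1)/(2d)}\le H$.

Given $t$, choose points of the cube $z\in H\mathbb Z^d$ and $z_0\in h\mathbb Z^d$ such that $|t-z|\lesssim H$ and $v=t-z_0$ satisfies $h\le|v_i|\le2h$ for all $i$. The remainder of the quadratic Taylor expansion at $z$ has derivative $O(H^{s-1})$ on the segment $[z_0,t]$. Hence

$$\gamma(t)=\gamma(z_0)+D\gamma(z)v+D^2\gamma(z)[w]+O(hH^{s-1}),$$

where $w=\frac12\big((t-z)^{\otimes2}-(z_0-z)^{\otimes2}\big)$ is a symmetric matrix of norm $O(hH)$.

Set $w^{(0)}=w$. For $i=1,\dots,d$, round the entries of $w^{(i-1)}/v_i$ to multiples of $H\theta^{i/d}$, call the result $w_i$, and set $w^{(i)}=w^{(i-1)}-v_iw_i$. Then $|w^{(i)}|\lesssim hH\theta^{i/d}$. Each of the $d(d+1)/2$ free entries of $w_i$ takes $O(\theta^{-1/d})$ values, and

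$$\gamma(t)=\gamma(z_0)+\sum_{i=1}^dv_i\big(\partial_i\gamma(z)+D^2\gamma(z)[w_i]\big)+O(hH^{s-1}).$$

This code is $(d+1)$-sparse and uses $O(h^{-d}+H^{-d}\theta^{-(d+1)/2})=O(h^{-d})$ atoms. Writing $hH^{s-1}$ as a power of $h$ gives the claim. ∎

*Proof of Theorem 4:* By the mass bound in (M) and a union bound over a net, the sample is $h$-dense in $\mathcal M$ with probability at least $1-1/n$, where $h=C(\log n/n)^{1/d}$. Fix a small constant $\tau$. We may assume that $n$ is large, so that $h\ll\tau$. A maximal $\tau$-separated subset of the sample has $O(1)$ points, and the balls of radius $2\tau$ around them cover $\mathcal M$.

At each such point $x$, select $d$ samples in $B(x,\tau)$, each as far as possible from the affine span of $x$ and its predecessors. Each is at distance at least $\tau/2$ from that span, and within $O(\tau^{\min(s,2)})$ of the tangent plane. The plane $T$ through these points and $x$ thus makes an angle $O(\tau^{\min(s,2)-1})$ with the tangent plane.

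By the inverse function theorem, $\mathcal M\cap B(x,10\sqrt d\,\tau)$ is a graph over a subset of $T$ containing a cube of side $8\tau$ centered at $x$. Its parametrization $\gamma$ on that cube has $C^s$ norm $O(1)$.

Fix $k_\ell$ interior points of the unit cube that are unisolvent for polynomials of degree $\ell$. In every dyadic subcube of side $H\ge C'h$, choose samples from the ball whose projections are within $h$ of the rescaled configuration. For $C'$ large, interpolation at these projections has bounded Lebesgue constant. The interpolating polynomial is therefore within $O(H^s)$ of $\gamma$ on the subcube.

These polynomials can replace the Taylor polynomials of Example 1 for all $K\le cn/\log n$. Run Algorithm 1 with $K_0$ of this order. To encode a point, find a net point within $2\tau$, project onto its plane, and compute the addresses from the digits of the projection. There are $O(1)$ charts and $O(\log n)$ scales, and each table entry costs $O(D)$ operations, which gives the stated complexity. ∎

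### B. A random manifold

Fix $d,s,k,r$. Let $D'=D-2d$, and take $D_0$ so large that $D'\ge\max\{D/2,4k(k+1)\}$. Put $V(u)=(u^\nu)_{|\nu|\le r}\in\mathbb R^{k_r}$.

Let $\mathcal Q_a$ be the set of half-open dyadic cubes of side $2^{-a}$ in $\mathbb T^d$. For $Q\in\mathcal Q_a$ with lowest corner $t_Q$, define

$$V_Q(t)=a^{-2}2^{-as}\,V\big(2^a(t-t_Q)\big).$$

Take a smooth $\chi$ that equals 1 on $[0,1]^d$ and is supported in $(-\frac12,\frac32)^d$. Let the $\Xi_Q$ be $D'\times k_r$ matrices, with all entries independent and uniform on $[-1,1]$. With each summand periodized, set

$$g(t)=\frac1{\sqrt{D'}}\sum_{a\ge2}\sum_{Q\in\mathcal Q_a}\chi\big(2^a(t-t_Q)\big)\,\Xi_QV_Q(t),$$

$$\gamma(t)=\big((\cos2\pi t_i,\sin2\pi t_i)_{i\le d},\ g(t)\big).$$

The supports at each level have bounded overlap. So level $a$ contributes $O(a^{-2}/\sqrt{D'})$ to the $C^s$ norm of each coordinate of $g$, and

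$$\sum_{i=1}^D\|\gamma_i\|_{C^s}^2\lesssim1.\tag{1}$$

The first $2d$ coordinates make $\gamma$ a bi-Lipschitz embedding.

We use Warren's theorem [16], in the form given in [17]: $n'\ge v$ real polynomials of degree at most 2 in $v$ variables realize at most $(16en'/v)^v$ sign vectors in $\{-1,0,1\}^{n'}$.

**Lemma 2:** Let $P:\mathbb R^v\to\mathbb R^p$ have degree at most 2, with $1\le v\le p/2$, and let $0<\eta<1$. The points of $[-1,1]^p$ within $\eta\sqrt p$ of the range of $P$ have volume at most $(C\eta)^{p/2}$, where $C$ is an absolute constant.

*Proof:* Clipping the coordinates of $P$ to $[-1,1]$ does not increase its distance to any point of the cube. The signs of the polynomials $P_i-j\eta$, $|j|\le1/\eta$, determine each clipped coordinate to within $\eta$. There are at most $(48ep/(\eta v))^v\le C^p\eta^{-p/2}$ sign vectors. The set is covered by that many balls of radius $2\eta\sqrt p$, each of volume at most $(C\eta)^p$. ∎

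Call $(N,\varepsilon,a)$ *admissible* if $N\ge2$, $\varepsilon\in[N^{-2s},1]$ is a power of 2, and $2\le a\le2\log_2N$. Put $M=C_1N^{C_1/D}$, where $C_1$ is a large constant.

A finite set $U\subset\mathbb R^D$ **exposes** $Q\in\mathcal Q_a$ if there are $t_0,\dots,t_k\in Q$ and $b\in[-1,1]^{k+1}$ such that:

- $|\sum_lb_lV_Q(t_l)|\ge M\varepsilon$;
- $\sum_lb_l\gamma(t_l)$ is within $2(k+1)\varepsilon$ of the span of at most $k(k+1)$ elements of $U$.

Informally, $U$ then predicts part of the random matrix $\Xi_Q$.

**Lemma 3:** If $C_1$ is large enough, the following holds with probability at least $1/2$. For all admissible $(N,\varepsilon,a)$, every finite $U$ exposes at most $2^{d+2}|U|$ cubes of $\mathcal Q_a$.

*Proof:* Suppose that $U$ exposes more. Sort the cubes by the parities of the coordinates of $2^at_Q$. One class contains a family $\mathcal F$ of $f>4|U|$ exposed cubes. The cutoff attached to one cube of $\mathcal F$ vanishes on all the others.

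Round the witnesses $t_l$ and $b$ down to a dyadic grid with mesh in $(N^{-2s}/2,N^{-2s}]$. The points stay in their cubes. Both $\gamma$ and $V_Q$ are bounded and Lipschitz on $Q$, with constants $O(1)$. After rounding, $v_Q:=\sum_lb_lV_Q(t_l)$ therefore has norm at least $M\varepsilon/2$, and the distance to the span is $O(\varepsilon)$.

Pad $U$ to a list of $\lfloor f/4\rfloor$ vectors. Record $\varepsilon$, $a$, $\mathcal F$, the rounded witnesses, and the positions in the list used by each cube. Since $f\le N^{2d}$, there are at most $N^{Cf}$ records for given $N$ and $f$.

Fix a record, and condition on all matrices except the $\Xi_Q$ with $Q\in\mathcal F$. For $Q\in\mathcal F$,

$$\sqrt{D'}\sum_lb_lg(t_l)=z_Q+\Xi_Qv_Q,$$

where $z_Q$ is fixed. The vector $Y=(\Xi_Qv_Q/\|v_Q\|_1)_{Q\in\mathcal F}$ has $p=fD'$ independent entries. They lie in $[-1,1]$ and have densities at most $k_r/2$.

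If the record is realized, $Y$ is within $(C/M)\sqrt p$ of the range of a fixed map of degree at most 2. The variables of this map are the last $D'$ coordinates of the listed vectors and the coefficients of the sparse combinations. Their number is at most $fD'/4+k(k+1)f\le p/2$.

By Lemma 2, the record is realized with probability at most $(C'/M)^{fD'/2}\le N^{-C_1f/4}$, provided $C_1\ge C'$. Finally,

$$\sum_{N\ge2}\sum_{f\ge1}N^{(C-C_1/4)f}\le\frac12$$

for large $C_1$. ∎

Fix a realization of $\gamma$ with this property.

### C. Sets on which monomials have low rank

The next estimate is a nonconcentration inequality for a determinant, of the kind studied in [18]. We give a direct proof. The factor $d$ in its exponent is what makes Theorem 3 uniform in $d$.

**Lemma 4:** Let $E\subset\mathbb R^{k_r}$ be a subspace of dimension at most $j<k_r$, and let $\theta>0$. The set $\{u\in[0,1]^d:\operatorname{dist}(V(u),E)\le\theta\}$ has measure

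$$\omega\lesssim\theta^{(1-j/k_r)d/r}.$$

*Proof:* Assume $\omega>0$ and $\theta<1$. Let $u$ be uniform on the set, and put $\Gamma=\mathbb E\,V(u)V(u)^T$. At least $k_r-j$ eigenvalues of $\Gamma$ are at most $\theta^2$, and all are at most $k_r$. Thus

$$(\det\Gamma)^{1/2}\lesssim\theta^{k_r-j}.\tag{2}$$

Let $f_i$ be the conditional density of $u_i$ given $u_1,\dots,u_{i-1}$, and let $H_i=\mathbb E\log f_i(u_i)$. The chain rule gives $\sum_iH_i=\log(1/\omega)$. Put $\beta=d/(d+1)$. By Jensen's inequality, every density $f$ on $[0,1]$ and every $z\in\mathbb C$ satisfy

$$\int f(v)\log|v-z|^{-\beta}\,dv\le\int f\log f+\log\int_0^1|v-z|^{-\beta}dv\le\int f\log f+C.\tag{3}$$

Order monomials lexicographically, with $u_d$ most significant. Let $P$ have leading term $u^\nu$, with coefficient 1. As a polynomial in $u_d$, it factors almost surely as

$$P=P_*(u_1,\dots,u_{d-1})\prod_{l=1}^{\nu_d}(u_d-z_l),$$

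where $P_*$ has leading term $u_1^{\nu_1}\cdots u_{d-1}^{\nu_{d-1}}$, and the roots depend only on $u_1,\dots,u_{d-1}$. Apply (3) conditionally to each factor, and repeat with $P_*$. This gives

$$\log\|P(u)\|_{L^2}\ge\mathbb E\log|P(u)|\ge-\beta^{-1}\sum_i\nu_i(H_i+C).$$

By Gram–Schmidt, $(\det\Gamma)^{1/2}$ is a product of such norms, one for each $|\nu|\le r$. Symmetry among the $d+1$ numbers $\nu_1,\dots,\nu_d,r-|\nu|$ gives $\sum_{|\nu|\le r}\nu_i=rk_r/(d+1)$. Therefore $(\det\Gamma)^{1/2}\gtrsim\omega^{rk_r/d}$. Comparing with (2) proves the lemma. ∎

### D. Proof of Theorem 2

We sample atoms at random, as in the cell-sampling method for data structures [19], [20], at a different rate for each scale. Step 2 uses the notion of a spread family (see [21]).

Since $\mathcal E_{N,k}$ is nonincreasing in $N$, we may assume that $N$ is large. Let $\Phi$ have at most $N$ atoms and error $\mathcal E\le1$. Let $\varepsilon$ be the least power of 2 with $\varepsilon\ge\max\{\mathcal E,N^{-2s}\}$. Put $\sigma=1/D+\log\log N/\log N$, so that $M$, $\log N$ and all constants are $N^{O(\sigma)}$. We will show that

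$$\varepsilon\ge N^{-(1-\delta_{r,k})s/d-O(\sigma)}.\tag{4}$$

For $D_0$ and $N$ large, the right side exceeds $2N^{-2s}$. Then $\varepsilon\le2\mathcal E$, and the theorem follows.

Choose an optimal support $S(t)\subset\Phi$ for $\gamma(t)$, breaking ties in a fixed order. The set $G$ of those $t$ with error at most $2\varepsilon$ has measure $|G|\ge3/4$.

Let $J$ be the largest integer $\ge2$ with $J^{-2}2^{-Js}>3M\varepsilon$. If there is none, (4) is immediate. Otherwise $J\le2\log_2N$, and

$$\varepsilon\ge2^{-Js}N^{-O(\sigma)}.\tag{5}$$

Taking $b=(1,0,\dots,0)$ shows that $\Phi$ exposes every cube of $\mathcal Q_J$ that meets $G$. By Lemma 3,

$$2^{Jd}\le2^{d+3}N.\tag{6}$$

This proves (4) when $k\ge k_r$. From now on, $k<k_r$.

**Step 1: choosing one cube.** For $2\le a\le J$, let $U_a$ contain each atom independently with probability

$$p_a=\frac{2^{ad}}{2^{d+6}JN}\le1.$$

By Lemma 3, the expected fraction of $\mathcal Q_a$ exposed by $U_a$ is at most $1/(16J)$.

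For $R\in\mathcal Q_J$, let $R_a$ be its ancestor at level $a$. The average over $R$ of $\sum_a\mathbb P\{U_a\text{ exposes }R_a\}$ is at most $1/16$. So this sum is below $1/2$ for at least $7/8$ of the cubes. Also, $G$ fills at least half of $R$ for at least half of the cubes. We can thus fix $R$ with

$$|G\cap R|\ge\tfrac12|R|,\qquad\mathbb P\{U_a\text{ exposes }R_a\}<\tfrac12\quad(2\le a\le J).\tag{7}$$

Write $V_a=V_{R_a}$. For a subspace $E\subset\mathbb R^{k_r}$, define

$$\Sigma_a(E)=\{t\in R:\operatorname{dist}(V_a(t),E)\le3M\varepsilon\}.$$

To bound its measure, write $t=t_R+2^{-J}u$ and $h=2^{a-J}$. Then $V_a(t)=a^{-2}2^{-as}V(u_0+hu)$ for a fixed $u_0\in[0,1]^d$. The linear map taking $V(u_0+hu)$ to $V(u)$ has norm $O(h^{-r})$, and $3M\varepsilon a^22^{as}\le h^s$ by the choice of $J$. Lemma 4, with $\theta=O(h^{s-r})$, gives for $\dim E\le j\le k$

$$\frac{|\Sigma_a(E)|}{|R|}\lesssim2^{-(J-a)d/\lambda_j},\qquad\lambda_j:=\frac r{(s-r)(1-j/k_r)}.\tag{8}$$

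**Step 2: outside one such set, some further atoms are frequent.** For $\mathcal K\subset\Phi$, let $G_{\mathcal K}=\{t\in G\cap R:\mathcal K\subset S(t)\}$. Put $\kappa_a=cp_a/\log N$, where $c$ is a small constant.

*Claim.* For $|\mathcal K|\le k$ and $2\le a\le J$, there is a subspace $E$ of dimension $|\mathcal K|$ with the following property. For every $A\subset G_{\mathcal K}\setminus\Sigma_a(E)$ of positive measure, some nonempty $L\subset\Phi\setminus\mathcal K$ satisfies

$$|A\cap G_{\mathcal K\cup L}|>\kappa_a^{|L|}|A|.\tag{9}$$

Put $i=|\mathcal K|$. For $U\subset\Phi$, let $F(U)=\{t\in G_{\mathcal K}:S(t)\subset\mathcal K\cup U\}$. We first show that if $U$ does not expose $R_a$, then $V_a(F(U))$ lies within $2M\varepsilon$ of an $i$-dimensional subspace.

This is clear if $V_a(F(U))$ spans at most $i$ dimensions. Otherwise, let $W>0$ be the supremum of the $i$-volumes of parallelepipeds spanned by its elements, with $W=1$ if $i=0$. Choose $t_1,\dots,t_i\in F(U)$ whose images span volume at least $W/2$, and let $t_0\in F(U)$ be arbitrary.

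The coefficients that the codes of $t_0,\dots,t_i$ assign to $\mathcal K$ form $i+1$ vectors in $\mathbb R^i$. They satisfy a linear relation $b$ with $\|b\|_\infty=1$. So $\sum_lb_l\gamma(t_l)$ is within $2(k+1)\varepsilon$ of the span of at most $k(k+1)$ atoms of $U$.

Since $R_a$ is not exposed, $|\sum_lb_lV_a(t_l)|<M\varepsilon$. One of the vectors $V_a(t_l)$ is therefore within $M\varepsilon$ of the span of the others, and their $(i+1)$-volume is at most $M\varepsilon W$. Consequently $V_a(t_0)$ is within $2M\varepsilon$ of the span of $V_a(t_1),\dots,V_a(t_i)$, as asserted.

Now $|V_a|\lesssim1$ and $\varepsilon\ge N^{-2s}$. Taking a net of the Grassmannian, we obtain a family $\mathcal N$ of at most $N^C$ subspaces of dimension $i$ such that

$$U\text{ does not expose }R_a\ \Longrightarrow\ F(U)\subset\Sigma_a(E)\text{ for some }E\in\mathcal N.\tag{10}$$

Suppose that the claim fails. Then each $E\in\mathcal N$ has a set $A_E\subset G_{\mathcal K}\setminus\Sigma_a(E)$ of positive measure for which no nonempty $L$ satisfies (9). Let $U$ contain each atom independently with probability $p=2k\kappa_a$. With $S'(t)=S(t)\setminus\mathcal K$, put

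$$Z=\frac1{|A_E|}\int_{A_E}p^{-|S'(t)|}\,\mathbf 1\{S'(t)\subset U\}\,dt.$$

Then $\mathbb EZ=1$. Summing over the possible intersections $L=S'(t)\cap S'(t')$ gives

$$\mathbb EZ^2=\frac1{|A_E|^2}\iint_{A_E^2}p^{-|S'(t)\cap S'(t')|}\,dt\,dt'\le\sup_t\sum_{L\subset S'(t)}\Big(\frac{\kappa_a}p\Big)^{|L|}\le\Big(1+\frac1{2k}\Big)^k<2.$$

By Cauchy–Schwarz, $\mathbb P\{Z>0\}\ge1/2$. So $F(U)$ meets $A_E$ with probability at least $1/2$.

Let $U^*$ be the union of $T=\lceil\log_2(4|\mathcal N|)\rceil$ independent copies of $U$. With probability at least $3/4$, $F(U^*)$ meets every $A_E$. For small $c$ we have $Tp\le p_a$, so we may couple the samples to have $U^*\subset U_a$. By (10), $U_a$ then exposes $R_a$ with probability at least $3/4$. This contradicts (7) and proves the claim.

Denote the set $\Sigma_a(E)$ given by the claim by $\Sigma_{a,\mathcal K}$.

**Step 3: a chain of atoms.** Start from $\mathcal K=\emptyset$ and $A=G\cap R$, and repeat the following round.

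1. For $t\in A$, let $a(t)$ be the largest $a\in\{2,\dots,J\}$ with $t\notin\Sigma_{a,\mathcal K}$. If there is none, put $a(t)=1$.
2. Choose $A'\subset A$ with $|A'|\ge|A|/J$ on which $a(t)$ has a constant value $a$. If $a<J$, then $A'\subset\Sigma_{a+1,\mathcal K}$.
3. If $a=1$, stop. Otherwise apply the claim to $A'$, and replace $(\mathcal K,A)$ by $(\mathcal K\cup L,\,A'\cap G_{\mathcal K\cup L})$.

Throughout, $A\subset G_{\mathcal K}$ has positive measure, so $|\mathcal K|\le k$. There are thus at most $k+1$ rounds. The first has $a=J$, since $\Sigma_{J,\emptyset}$ is empty by the choice of $J$.

Number the atoms of the final $\mathcal K$ as $0,\dots,k'-1$ in order of arrival, where $1\le k'\le k$. Let $a_j$ be the level of the round that adds atom $j$, and put $a_{k'}=1$. Define $y_j$ by

$$2^{a_jd}=N^{1-y_j}.$$

Then $a_0=J$, $y_0\ge-O(\sigma)$ by (6), $y_{k'}=1-O(\sigma)$, and $\kappa_{a_j}=N^{-y_j+O(\sigma)}$.

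For $1\le j\le k'$, let $A_j$ be the set $A'$ of the round that adds atom $j$, or of the last round if $j=k'$. At the start of that round, $\mathcal K$ contains only atoms numbered below $j$. By (9), and since all $\kappa_a\le1$,

$$\frac{|A_j|}{|R|}\ge\frac1{2J^{k+1}}\prod_{i<j}\kappa_{a_i}\ge N^{-\sum_{i<j}y_i-O(\sigma)}.$$

On the other hand,

$$\frac{|A_j|}{|R|}\le N^{-(y_j-y_0)/\lambda_j+O(\sigma)}.$$

This follows from (8) at level $a_j+1$ if $a_j<J$, and is trivial if $a_j=J$. Comparing the two bounds,

$$y_j\le y_0+\lambda_j\sum_{i<j}y_i+O(\sigma),\qquad1\le j\le k'.\tag{11}$$

**Step 4: solving the recursion.** Put $z=y_0+C\sigma$, with $C$ large enough to make $z\ge0$ and to absorb the error in (11). Define $\bar y_j=z+\lambda_j\sum_{i<j}\bar y_i$ for $0\le j\le k'$. By induction, $y_j\le\bar y_j$. Since $\lambda_j$ increases with $j$,

$$\bar y_{j+1}\le\frac{\lambda_{j+1}}{\lambda_j}(1+\lambda_j)\,\bar y_j=\frac{1-j/k_r+r/(s-r)}{1-(j+1)/k_r}\,\bar y_j\le\frac{\bar y_j}{(1-r/s)\big(1-(j+1)/k_r\big)}.$$

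Therefore

$$1-O(\sigma)\le\bar y_{k'}\le z/\delta_{r,k'}\le z/\delta_{r,k},$$

so $y_0\ge\delta_{r,k}-O(\sigma)$. As $2^{-Js}=N^{-(1-y_0)s/d}$, (5) now gives (4). ∎

### E. Proofs of Theorems 3 and 5

*Proof of Theorem 3:* Letting $D\to\infty$ in Theorem 2 gives $\alpha\le(1-\delta_{r,k})s$ for each $1\le r\le\ell$. For $k\ge k_\ell$, the Taylor coefficients on a grid of mesh $\asymp N^{-1/d}$ form a dictionary of order $s$. Taking $r=\ell$ proves (a).

The geometric mean of the factors $1-i/k_\ell$, $1\le i\le k$, decreases with $k$. At $k=k_\ell-1$ their product is $k_\ell!/k_\ell^{k_\ell}\ge e^{1-k_\ell}$. So the product is at least $e^{-k}$ for every $k<k_\ell$, which gives the lower bound in (b). The upper bound follows from quantization, which gives $\alpha\ge1$, and from Theorem 1 with Example 1.

The first assertion of (c) follows from (a) and (b). For the second, Theorem 1 gives the upper bound. Taking $r=1$ and $d\to\infty$ shows that $(1-1/s)^k\le\delta$ is necessary, and $\log\frac s{s-1}\le\frac1{s-1}$. ∎

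*Proof of Theorem 5:* Take $\gamma$ from Theorem 2 with $D\ge\max\{D_0,\log N\}$. Let $\sum_j\phi_{j,i}\psi_j$ be a best $L^2$ approximation to the coordinate $\gamma_i$ from the span of the features. The vectors $\phi_j=(\phi_{j,i})_{i\le D}$ form a dictionary, and $\sum_j\psi_j(t)\phi_j$ is a $k$-sparse code for $\gamma(t)$. By (1), its root mean squared error is $\lesssim\operatorname{bias}(\psi)$. Theorem 2 now gives the lower bound.

For the upper bound, apply Algorithm 1 to a scalar function $f$, with the approximations of Example 1. The cubes and table addresses depend on $t$ but not on $f$. Take as features the indicators of the sets on which each address is selected. At most $mq$ of them are nonzero at any point, and the proof of Theorem 1 bounds the error. ∎

## References

[1] W. Liao, M. Maggioni, and S. Vigogna, "Learning adaptive multiscale approximations to data and functions near low-dimensional sets," in *IEEE Information Theory Workshop*, 2016.

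[2] W. K. Allard, G. Chen, and M. Maggioni, "Multi-scale geometric methods for data sets II: Geometric multi-resolution analysis," *Appl. Comput. Harmon. Anal.*, vol. 32, 2012.

[3] M. Maggioni, S. Minsker, and N. Strawn, "Multiscale dictionary learning: Non-asymptotic bounds and robustness," *J. Mach. Learn. Res.*, vol. 17, 2016.

[4] W. Liao and M. Maggioni, "Adaptive geometric multiscale approximations for intrinsically low-dimensional data," *J. Mach. Learn. Res.*, vol. 20, 2019.

[5] W. Liao, M. Maggioni, and S. Vigogna, "Multiscale regression on unknown manifolds," arXiv:2101.05119, 2021.

[6] G. Canas, T. Poggio, and L. Rosasco, "Learning manifolds with K-means and K-flats," in *NIPS*, 2012.

[7] E. J. Michaud, L. Gorton, and T. McGrath, "Understanding sparse autoencoder scaling in the presence of feature manifolds," arXiv:2509.02565, 2025.

[8] E. Zaher, M. Trzaskowski, Q. Nguyen, and F. Roosta, "The geometric wall: Manifold structure predicts layerwise sparse autoencoder scaling laws," arXiv:2605.09887, 2026.

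[9] M. Sh. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mat. Sbornik*, vol. 73, 1967.

[10] A. Babenko and V. Lempitsky, "Additive quantization for extreme vector compression," in *CVPR*, 2014.

[11] F. de Dinechin and A. Tisserand, "Multipartite table methods," *IEEE Trans. Comput.*, vol. 54, 2005.

[12] E. Aamari and C. Levrard, "Nonasymptotic rates for manifold, tangent space and curvature estimation," *Ann. Statist.*, vol. 47, 2019.

[13] G. Strang and G. Fix, "A Fourier analysis of the finite element variational method," in *Constructive Aspects of Functional Analysis*, 1973.

[14] R. P. Brent and P. Zimmermann, *Modern Computer Arithmetic*. Cambridge University Press, 2010.

[15] K. S. Kedlaya and C. Umans, "Fast polynomial factorization and modular composition," *SIAM J. Comput.*, vol. 40, 2011.

[16] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

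[17] N. Alon, "Tools from higher algebra," in *Handbook of Combinatorics*. Elsevier, 1995.

[18] P. T. Gressman, "Geometric averaging operators and nonconcentration inequalities," *Analysis & PDE*, vol. 15, 2022.

[19] R. Panigrahy, K. Talwar, and U. Wieder, "Lower bounds on near neighbor search via metric expansion," in *FOCS*, 2010.

[20] K. G. Larsen, "Higher cell probe lower bounds for evaluating polynomials," in *FOCS*, 2012.

[21] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, vol. 194, 2021.
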